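# The Exact Convergence Rate of Finite-Order Affine Controllers for a Generic Interconnected SDE – Heat Equation System

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the finite-horizon Linear Quadratic (LQ) control of a linear Stochastic Differential Equation (SDE) driven by the temperature at one end of a rod, the input being the heat flux at the other end. Spectral truncation is known to converge for this system, with error bounds that are algebraic in the number of modes. For known deterministic initial data, we construct a controller with $N$ states from a matrix Riccati equation, without penalizing the derivative of the input. Connected to the infinite-dimensional plant, it reproduces the optimal control and trajectory up to $e^{-\gamma N+o(N)}$, and its excess cost is at most $e^{-2\gamma N+o(N)}$. The constant $\gamma=2.0094\ldots$ is given by complete elliptic integrals and does not depend on the data. Under an explicit generic condition, we prove that this exponent is optimal among all affine controllers with $N$ states that have deterministic time-varying coefficients and measure only the SDE state. Both results follow from the exact decay rate of the Hankel singular values of the rod, which we determine.

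## I. Introduction

When a process is actuated through a diffusive medium, its optimal feedback depends on a whole temperature profile. An implementable controller has finitely many states, so one needs to know how much performance $N$ states can deliver.

Velho, Auriol, Boussaada and Bonalli [1] considered a heat equation cascaded into a linear SDE with multiplicative noise. They add an integrator to the input, penalize the new input with a weight $\delta>0$, and keep $N$ Laplacian modes. For fixed $\delta$, they prove that the Riccati operator, optimal state, control and cost of the truncated model converge. No rate is given. Gamrani and Auriol [2] extended the approach to nonlinear SDEs and higher-dimensional domains. They obtain truncation bounds that are algebraic in $N$, and show that the penalization does not affect the value in the limit. For reduced-order stabilization of parabolic systems, see [3].

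Model reduction theory suggests that faster rates are possible. Hankel singular values of analytic systems decay faster than any power [4], and bounds of the form $e^{-\alpha\sqrt N}$ are known for solutions of parabolic Lyapunov and Riccati equations [5], [6]; see also [7] for the heat Gramian. Stochastic Volterra LQ problems are stable under approximation of the kernel by exponential sums [8], and such sums achieve root-exponential accuracy for fractional kernels [9]. To our knowledge, the best rate achievable for the system of [1] has not been identified.

We make three contributions for that system.

1. We show that the Hankel singular values of the rod, with input and output at opposite ends, are $e^{-\gamma n+o(n)}$ for an explicit $\gamma$.
2. We construct controllers of order $N$ that converge at this geometric rate, for the unpenalized cost and in closed loop with the true plant. The same reduced model gives this rate for the penalized problem of [1].
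3. For generic data, we prove a matching lower bound for all affine time-varying controllers of order $N$ that measure the SDE state. No bound on their gains, uniform in $N$, is assumed.

Several tools come from earlier work. Using the predicted output as a state, with a Riccati system for kernels, follows the Volterra literature [8], [10], [11]. The description of reachable temperature profiles as holomorphic functions on a square is due to [12]–[14]. Estimating products of Hankel singular values by determinants and Green energies is the method of Parfenov and Prokhorov [15], [16]. The main new steps are the solution of the energy problem for the two squares that arise here, and the passage from singular values to a lower bound on the closed-loop stochastic cost.

Section II states the problem and the main theorem. Section III solves the unpenalized problem. Section IV constructs the reduced controller, and Section V proves the upper and lower bounds. Section VI discusses examples.

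## II. Problem Formulation

### A. Notations

Let $W$ be a scalar Wiener process with respect to a filtration $\mathcal F$ satisfying the usual conditions, and fix $T>0$. We write $L^2_{\mathcal F}$ for the square integrable progressively measurable processes on $[0,T]$, and set
$$\|Z\|_{\mathcal C}\triangleq\Big(\mathbb E\sup_{t\le T}\|Z(t)\|^2\Big)^{1/2}.$$
For temperature profiles, the inner norm is that of $H^1(0,1)$. The letter $K$ denotes positive constants that may change from line to line. They never depend on $N$, on a running index, or on the controller.

The singular values of a compact operator $\Gamma$ are $s_1(\Gamma)\ge s_2(\Gamma)\ge\cdots$. We use three classical facts about $n\times n$ determinants. They are the norm bound for the exterior power of $\Gamma$, and the identities of Andréief and Cauchy:
$$|\det\langle\Gamma f_i,g_j\rangle|\le s_1\cdots s_n\,\big(\det\langle f_i,f_j\rangle\det\langle g_i,g_j\rangle\big)^{1/2},\tag{1}$$
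$$\det\Big[\int_0^1f_ig_j\Big]=\frac1{n!}\int_{(0,1)^n}\det[f_j(x_i)]\det[g_j(x_i)]\,dx,\tag{2}$$
$$\det\Big[\frac1{1-z_i\zeta_j}\Big]=\frac{\prod_{i<j}(z_i-z_j)(\zeta_i-\zeta_j)}{\prod_{i,j}(1-z_i\zeta_j)}.\tag{3}$$

Finally, with $\mathbf K(x)\triangleq\int_0^{\pi/2}(1-x^2\sin^2s)^{-1/2}ds$, we define
$$\gamma\triangleq\pi\,\frac{\mathbf K(1/3)}{\mathbf K(\sqrt8/3)}=2.0094\ldots,\qquad e^{\gamma}=7.459\ldots$$

### B. Control system

The plant is that of [1]:
$$\begin{cases}u_t=u_{xx}+cu,\qquad u_x(t,0)=0,\qquad u_x(t,1)=U(t),\\ dX_t=\big(AX_t+Bu(t,0)\big)dt+\big(CX_t+Du(t,0)\big)dW_t.\end{cases}\tag{4}$$
Here $x\in(0,1)$, $c\in\mathbb R$, $A,C\in\mathbb R^{d\times d}$ and $B,D\in\mathbb R^d$. The initial data $X_0\in\mathbb R^d$ and $u_0\in H^1(0,1)$ are deterministic and known. The heat equation is understood in the mild sense.

### C. Optimal control problem

For symmetric $Q,G\succeq0$ and $r>0$, the cost is
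$$J(U)\triangleq\mathbb E\Big[\int_0^T\big(X_t^\top QX_t+rU(t)^2\big)dt+X_T^\top GX_T\Big].$$
We denote its minimum over $L^2_{\mathcal F}$ by $\overline J$, and the optimal control and state by $\overline U$ and $(\overline X,\overline u)$.

A *controller of order $N$* is a system
$$\dot\xi=F_1(t)\xi+F_2(t)X+F_3(t),\qquad U=L_1(t)\xi+L_2(t)X+L_3(t),\tag{5}$$
with state $\xi\in\mathbb R^N$, a deterministic initial value, and deterministic bounded measurable coefficients. The coefficients may depend on all the data. Let $\mathcal E_N$ be the infimum of $J(U)-\overline J$ over these controllers, connected to (4).

The lower bound needs a nondegeneracy condition. Put $G_0=G$ if $G\ne0$, and $G_0=Q$ otherwise. Put $\sigma_0=CX_0+Du_0(0)$.

**Assumption A.** The number $B^\top(G_0B+C^\top G_0D)$ is nonzero, and the vectors $\sigma_0,C\sigma_0,\dots,C^{d-1}\sigma_0$ span $\mathbb R^d$.

In every dimension $d$, this holds outside the zero set of a nonzero polynomial in the data.

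**Theorem 1.**

*(a) For all data, let $(U^N,X^N,u^N)$ be the closed loop formed by (4) and the controller (21) of order $N$. Let $\overline J_N$ be the minimal cost of the reduced model (19). As $N\to\infty$,*
$$\|U^N-\overline U\|_{\mathcal C}+\|X^N-\overline X\|_{\mathcal C}+\|u^N-\overline u\|_{\mathcal C}+|\overline J_N-\overline J|\le e^{-\gamma N+o(N)},$$
$$0\le J(U^N)-\overline J\le e^{-2\gamma N+o(N)}.$$

*(b) Under Assumption A,*
$$\lim_{N\to\infty}\mathcal E_N^{1/N}=e^{-2\gamma}=1/55.64\ldots,$$
*and the infimum of $\|U-\overline U\|_{L^2_{\mathcal F}}$ over controllers of order $N$ is $e^{-\gamma N+o(N)}$.*

## III. Recasting into a Volterra LQ Problem

### A. Change of variable

The response of the rod to an impulse of flux, for $c=0$, is
$$p(t,x)=1+2\sum_{j\ge1}(-1)^je^{-\pi^2j^2t}\cos(j\pi x)=\frac1{\sqrt{\pi t}}\sum_{m\text{ odd}}e^{-(x-m)^2/4t}.\tag{6}$$
The contribution of $U$ to $u(t,\cdot)$ is $\int_0^te^{c(t-s)}p(t-s,\cdot)U(s)ds$. Therefore $y(t)\triangleq u(t,0)$ satisfies
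$$y=y_0+k*U,\qquad k(t)\triangleq e^{ct}p(t,0).$$
The free response $y_0$ is a known function, continuous on $[0,T]$ and smooth on $(0,T]$. The kernel $k$ is smooth on $[0,\infty)$ and positive on $(0,\infty)$, with $k(t)\sim2(\pi t)^{-1/2}e^{-1/4t}$ as $t\to0$.

To treat the plant and its approximations together, we allow any kernel $\kappa\in C[0,T]$. Given an initial time $t_0$, a state $x$ and a function $\eta\in C[t_0,T]$, set
$$\begin{aligned}&\eta_t(\tau)=\eta(\tau)+\int_{t_0}^t\kappa(\tau-s)U(s)ds\quad(t\le\tau\le T),\qquad y(t)=\eta_t(t),\\&dX=(AX+By)dt+(CX+Dy)dW,\qquad X_{t_0}=x.\end{aligned}\tag{7}$$
Thus $\eta_t$ is the future output if the input is switched off at time $t$. The plant corresponds to $(\kappa,t_0,x,\eta)=(k,0,X_0,y_0)$.

System (7) and all closed loops below are linear stochastic Volterra equations with bounded coefficients. Picard iteration, with the Burkholder–Davis–Gundy (B-D-G) inequality and Gronwall's lemma, gives unique solutions with $\|X\|_{\mathcal C}+\|y\|_{\mathcal C}<\infty$.

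### B. Existence of an optimal controller

We look for a symmetric matrix $P(t)$, a column $P_1(t,\tau)$, a row $a(t)$ and scalars $P_2(t,\tau,\tau')$, $h(t,\tau)$, defined for $t\le\tau,\tau'\le T$, such that
$$\begin{aligned}-\dot P&=A^\top P+PA+C^\top PC+Q-ra^\top a,\qquad P(T)=G,\\-\partial_tP_1&=A^\top P_1-ra(t)^\top h(t,\tau),\qquad P_1(\tau,\tau)=P(\tau)B+C^\top P(\tau)D,\\P_2(t,\tau,\tau')&=B^\top P_1(\tau\wedge\tau',\tau\vee\tau')-r\int_t^{\tau\wedge\tau'}h(s,\tau)h(s,\tau')ds,\end{aligned}\tag{8}$$
$$\begin{aligned}ra(t)^\top&=\int_t^TP_1(t,\tau)\kappa(\tau-t)d\tau,\\rh(t,\tau)&=D^\top P(\tau)D\,\kappa(\tau-t)+\int_t^TP_2(t,\tau,\tau')\kappa(\tau'-t)d\tau'.\end{aligned}\tag{9}$$
With all integrals over $[t,T]$, define
$$\begin{aligned}\mathcal V_t(x,\eta)&=x^\top P(t)x+2x^\top\!\int P_1(t,\tau)\eta(\tau)d\tau\\&\quad+\int D^\top P(\tau)D\,\eta(\tau)^2d\tau+\iint P_2(t,\tau,\tau')\eta(\tau)\eta(\tau')d\tau d\tau',\\\Theta_t(x,\eta)&=a(t)x+\int h(t,\tau)\eta(\tau)d\tau.\end{aligned}$$
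Equations (9) say that $r\Theta_t(x,\eta)$ is the polar form of $\mathcal V_t$ evaluated at $(x,\eta)$ and $(0,\kappa(\cdot-t))$.

**Proposition 2.** *System (8)–(9) has a unique continuous solution. In the supremum norm, this solution is bounded and Lipschitz in $\kappa$ on bounded subsets of $C[0,T]$. The cost of any $U\in L^2_{\mathcal F}$ for (7) on $[t_0,T]$ equals*
$$\mathcal V_{t_0}(x,\eta)+r\,\mathbb E\int_{t_0}^T\big|U(t)+\Theta_t(X_t,\eta_t)\big|^2dt.\tag{10}$$

*Proof.* Suppose first that (8)–(9) holds on $[t_0,T]$. Write $\mathcal V_t(X_t,\eta_t)=X^\top PX+2X^\top Y+Z$, where $Y=\int_t^TP_1\eta_t$, and let $\vartheta=\int_t^Th\eta_t$. Since $\partial_t\eta_t(\tau)=\kappa(\tau-t)U(t)$, we have
$$\begin{aligned}\dot Y&=-(PB+C^\top PD)y-A^\top Y+ra^\top(\vartheta+U),\\\dot Z&=-D^\top PD\,y^2-2yB^\top Y+r\vartheta^2+2r\vartheta U.\end{aligned}$$
By Itô's formula, the drift of $\mathcal V_t(X_t,\eta_t)$ is
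$$-X^\top QX-rU^2+r(U+aX+\vartheta)^2.$$
The stochastic integral is a martingale by B-D-G, because $X$, $y$ and $Y$ have finite $\mathcal C$-norms. This proves (10). In particular, $\mathcal V_{t_0}$ is the minimal cost.

We turn to existence. Equations (8) determine $(P,P_1,P_2)$ from $(a,h)$, so (9) is a fixed-point equation $z=\Phi(z)$ for $z=(a,h)$. Let
$$|z|_t=\sup_{t\le s\le\tau\le T}\big(|a(s)|+|h(s,\tau)|\big).$$
In (8), replace $a$ and $h$ by their projections onto balls of radius $R$. Then
$$|\Phi(z)-\Phi(z')|_t\le K_R\int_t^T|z-z'|_s\,ds,\tag{11}$$
so the truncated equation has a unique continuous solution $z$.

On any interval $[t_0,T]$ where $|z|_t\le R$, the truncation is inactive and (10) holds. Comparison with $U=0$ gives
$$0\le\mathcal V_t(x,\eta)\le K\big(|x|^2+\|\eta\|^2_{L^2(t,T)}\big),$$
with $K$ independent of $R$. The Cauchy–Schwarz inequality for $\mathcal V_t$ then yields
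$$|P(t)|+|a(t)|+\|h(t,\cdot)\|_{L^2(t,T)}\le K.$$
By (8), $|P_1(t,\tau)|\le K+K\int_t^T|z|_sds$. Insert the formula for $P_2$ into (9), and use the $L^2$ bound on $h(s,\cdot)$ for the integration in $\tau'$. This gives $|z|_t\le K+K\int_t^T|z|_sds$. Hence $|z|_{t_0}\le R_0$, where $R_0$ depends on a bound for $\|\kappa\|_\infty$ but not on $R$.

Choose $R>\max(R_0,|z|_T)$. By continuity, the truncation is never active. Uniqueness follows from (11). Changing $\kappa$ to $\kappa'$ adds $K\|\kappa-\kappa'\|_\infty$ to the right side of (11), and Gronwall's lemma gives the Lipschitz bound. ∎

For the initial data $(X_0,y_0)$, define
$$\ell(t)=\int_t^Th(t,\tau)y_0(\tau)d\tau,\qquad g(t,s)=\int_t^Th(t,\tau)\kappa(\tau-s)d\tau.$$
From now on, symbols without an index refer to $\kappa=k$. Identity (10) becomes
$$J(U)-\overline J=r\|e\|^2_{L^2_{\mathcal F}},\qquad e(t)\triangleq U(t)+a(t)X_t+\ell(t)+\int_0^tg(t,s)U(s)ds.\tag{12}$$
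The optimal control is characterized by $e=0$. Since $k$ is smooth and $k(0)=0$, equations (8)–(9) show that $\dot a$, $\partial_th$ and $\partial_tg$ are continuous, and that
$$h(t,t)=a(t)B.\tag{13}$$

## IV. Discretization of the System

We approximate the kernel $k$ by the impulse response of a system of order $N$. The achievable accuracy is governed by Hankel singular values, and these are governed by an energy problem that we solve first.

### A. An equilibrium problem

Let $\Diamond=\{z:|\mathrm{Re}\,z|+|\mathrm{Im}\,z|<1\}$. Let $\varphi_0$ map $\Diamond$ conformally onto the unit disc, with $\varphi_0(0)=0$ and $\varphi_0'(0)>0$, and put $\varphi=\varphi_0^2$.

The map $\varphi_0$ is odd, so the even holomorphic functions on $\Diamond$ are exactly the functions $F\circ\varphi$ with $F$ holomorphic on the disc. By Schwarz reflection, $\varphi$ extends holomorphically to a neighborhood of $\overline\Diamond$, and $1-\varphi$ has a zero of order two at the corner $1$. On $[0,1]$, the function $\varphi$ increases from $0$ to $1$, with $\varphi'(x)\ge x(1-x)/K$. Consequently,
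$$|\varphi(x)-\varphi(x')|\ge|x-x'|^2/K,\qquad x,x'\in[0,1].\tag{14}$$
Define
$$\mathcal G(z,\zeta)=\log\Big|\frac{1-z\bar\zeta}{z-\zeta}\Big|,\qquad\mathcal W(x,x')=\mathcal G\big(\varphi(x),\varphi(x')\big)+\mathcal G\big(\varphi(1-x),\varphi(1-x')\big).$$
With the value $+\infty$ on the diagonal, $\mathcal W$ is continuous from $[0,1]^2$ to $[0,\infty]$.

**Lemma 3.** *There is a probability measure $\mu$ on $(0,1)$, invariant under $x\mapsto1-x$ and with a positive density in $L^2$, such that $\int\mathcal W(x,x')d\mu(x')=\gamma$ for every $x\in(0,1)$. Moreover,*
$$\inf_{x\in(0,1)^n}\sum_{i<j}\mathcal W(x_i,x_j)\ge\tfrac12\gamma n^2-o(n^2).\tag{15}$$

*Proof.* Let $\mathcal P$ be the parallelogram with vertices $0,1-i,1,i$. Its modulus is found by a classical computation (see [17]). Consider the Schwarz–Christoffel maps of the upper half-plane with derivatives
$$\zeta^{-3/4}(1-\zeta)^{-1/4}(1-\zeta/9)^{-3/4}\qquad\text{and}\qquad\big[\zeta(1-\zeta)(1-\zeta/9)\big]^{-1/2}.$$
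The first image is a parallelogram with acute angle $\pi/4$. By Euler's integral, the images of $(0,1)$ and $(-\infty,0)$ have lengths proportional to $\mathsf F(1/9)$ and $\mathsf F(8/9)$, where $\mathsf F={}_2F_1(\frac14,\frac34;1;\cdot)$. Ramanujan's transformation [18, Sec. 9] states that
$$\mathsf F\Big(1-\Big(\frac{1-x}{1+3x}\Big)^2\Big)=\sqrt{1+3x}\;\mathsf F(x^2),\qquad0<x<1.$$
At $x=1/3$ it gives $\mathsf F(8/9)=\sqrt2\,\mathsf F(1/9)$, so this parallelogram is similar to $\mathcal P$. The second image is a rectangle whose corresponding sides are $2\mathbf K(1/3)$ and $2\mathbf K(\sqrt8/3)$. Hence there is a conformal map $w$ from $\mathcal P$ onto a rectangle with
$$(0,\ 1-i,\ 1,\ i)\longmapsto(0,\ \pi,\ \pi+i\gamma,\ i\gamma).$$
By central symmetry, $w(1-z)=\pi+i\gamma-w(z)$.

The bounded harmonic function $\arg w'$ equals $0$ on the vertical sides and $\pi/4$ on the other two. Thus $\mathrm{Re}\,w'>0$ in $\mathcal P$. On the diagonal $(0,1)$, define
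$$d\mu=\pi^{-1}\mathrm{Re}\,w'(x)\,dx.$$
This is a symmetric probability measure. Its density is $O\big((x(1-x))^{-1/3}\big)$, because $w$ sends the angles $3\pi/4$ to right angles.

Let $\Psi=\gamma-\mathrm{Im}\,w$ on the triangle with vertices $0,1,i$, and extend it to $\Diamond$ evenly across both axes. Then $\Psi$ is continuous and vanishes on $\partial\Diamond$. It is harmonic across the imaginary axis away from $0$, since $\mathrm{Re}\,w=0$ on $[0,i]$. The jump of its normal derivative across the real axis gives
$$-\Delta\Psi=2\pi(\mu+\check\mu)\quad\text{in }\Diamond\setminus\{0\},$$
where $\check\mu$ is the image of $\mu$ under $x\mapsto-x$.

The Green potential of $\mu+\check\mu$ in $\Diamond$ is $\int\mathcal G(\varphi(z),\varphi(x'))d\mu(x')$. It is bounded and continuous, since $\mu$ has an $L^2$ density. Its difference with $\Psi$ is bounded, harmonic off $0$, and tends to zero on $\partial\Diamond\setminus\{\pm1\}$. The two functions therefore coincide. For $x\in(0,1)$, we obtain
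$$\int\mathcal W(x,x')d\mu(x')=\Psi(x)+\Psi(1-x)=\gamma.$$

To prove (15), note that $\mathcal G(\tanh\alpha,\tanh\alpha')=-\log\tanh|\alpha-\alpha'|$. As a function of $|\alpha-\alpha'|$, this is convex and decreases to zero. It is thus a positive mixture of the kernels
$$(s-|\alpha-\alpha'|)_+=\langle\mathbf 1_{[\alpha,\alpha+s]},\mathbf 1_{[\alpha',\alpha'+s]}\rangle_{L^2(\mathbb R)}.$$
So $\mathcal I(\nu,\nu')=\iint\mathcal W\,d\nu\,d\nu'$ satisfies the Cauchy–Schwarz inequality for positive measures on $(0,1)$. For a probability measure $\nu$ on $(0,1)$, this gives $\gamma^2=\mathcal I(\mu,\nu)^2\le\gamma\,\mathcal I(\nu,\nu)$. Measures with an atom have infinite energy, so $\mathcal I(\nu,\nu)\ge\gamma$ for every probability measure on $[0,1]$.

Now take any sequence of configurations, and a subsequence whose empirical measures converge weakly to some $\nu$. Along it,
$$\liminf n^{-2}\sum_{i\ne j}\mathcal W(x_i,x_j)\ge\iint\min(\mathcal W,R)\,d\nu\,d\nu$$
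for every $R$. Letting $R\to\infty$ proves (15). ∎

### B. Hankel singular values of the rod

Put $\theta(t)=e^{-t}p(t,0)$, so that $k(t)=e^{(c+1)t}\theta(t)$. Let $\Gamma$ be the compact self-adjoint operator on $L^2(0,\infty)$ given by
$$(\Gamma v)(t)=\int_0^\infty\theta(t+s)v(s)ds.$$
The lower bound requires a local version. For $T_0>0$, let $\mathcal X=\{v\in H^1(0,T_0):v(T_0)=0\}$, with its elements extended by zero. Let $\Gamma_0:\mathcal X\to L^2(0,T_0)$ be given by the same formula.

**Proposition 4.** *For every $T_0>0$, both $s_n(\Gamma)$ and $s_n(\Gamma_0)$ are $e^{-\gamma n+o(n)}$.*

*Proof.* Define
$$\mathcal Rv=\int_0^\infty e^{-t}p(t,\cdot)v(t)dt,\qquad\beta(f,\tilde f)=\int_0^1f(x)\tilde f(1-x)dx.$$
The cosine series in (6) shows that $\mathcal R:L^2(0,\infty)\to L^2(0,1)$ is bounded and that
$$\langle\Gamma v,\tilde v\rangle=\beta(\mathcal Rv,\mathcal R\tilde v).$$
Clearly $s_n(\Gamma_0)\le s_n(\Gamma)$. We bound products of singular values from below for $\Gamma_0$, and from above for $\Gamma$.

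*Step 1: a model operator.* Fix $\rho\in(0,1)$; the constants in Steps 1 and 2 may depend on $\rho$. Let $\mathbb H$ be the Hardy space $H^2$ of the disc, with real Taylor coefficients. Put $EF=F(\rho\varphi)$, and define $\mathcal B$ on $\mathbb H$ by $\langle\mathcal BF,\tilde F\rangle=\beta(EF,E\tilde F)$. For $x,x'\in(0,1)^n$, let
$$\mathcal D(x,x')=\det\Big[\frac1{1-\rho^2\varphi(x_i)\varphi(x'_j)}\Big]\det\Big[\frac1{1-\rho^2\varphi(1-x_i)\varphi(1-x'_j)}\Big].$$
By (3), the two factors have the same sign, so $\mathcal D\ge0$.

Apply (1) and (2) to the reproducing kernels of $\mathbb H$ at the points $\rho\varphi(x_j')$ and at the points $\rho\varphi(1-x'_j)$. We get
$$\mathcal D(x',x')^{1/2}\prod_{i\le n}s_i(\mathcal B)\ge\frac1{n!}\int_{(0,1)^n}\mathcal D(x,x')dx.$$
Let $I_\rho=\iint\mathcal G(\rho\varphi(x),\rho\varphi(x'))\,d\mu\,d\mu$, which is finite by (14). If all coordinates of $x$ and $x'$ are independent with law $\mu$, then (3) shows that $\log\mathcal D(x,x')$ and $\log\mathcal D(x',x')$ both have mean $-2n^2I_\rho+O(n)$.

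Take logarithms in the last inequality and apply Jensen's inequality with respect to $\mu^{\otimes n}$. The density contributes $O(n)$, since $\mu$ has finite entropy. Averaging over $x'$ then gives
$$\sum_{i\le n}\log s_i(\mathcal B)\ge-I_\rho n^2-O(n\log n).\tag{16}$$
By dominated convergence and Lemma 3, $I_\rho\to\gamma/2$ as $\rho\to1$.

*Step 2: transfer to $\Gamma_0$.* We use a quantitative variant of the reachability result of [13]. For some $\epsilon>0$ depending on $\rho$, each $f=EF$ is even and holomorphic near $(1+\epsilon)\overline\Diamond$, and bounded there by $K\|F\|$.

For each of the four roots $\omega$ of $\omega^4=-1$, let $S_\omega$ be the side of this larger square on which $\mathrm{Re}(\omega\zeta)=(1+\epsilon)/\sqrt2$. In Cauchy's formula, substitute $(\zeta-x)^{-1}=\omega\int_0^\infty e^{-s\omega(\zeta-x)}ds$ on $S_\omega$. Since $f$ is even, we obtain for $x\in[-1,1]$
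$$f(x)=\sum_\omega\int_0^\infty f_\omega(s)\cosh(s\omega x)ds,\qquad f_\omega(s)=\frac{\omega}{2\pi i}\int_{S_\omega}f(\zeta)e^{-s\omega\zeta}d\zeta.$$
Here $|f_\omega(s)|\le K\|F\|e^{-s(1+\epsilon)/\sqrt2}$ and $\omega^2=\pm i$. Therefore
$$\tilde u(t,x)=\mathrm{Re}\sum_\omega\int_0^\infty f_\omega(s)e^{\omega^2s^2t}\cosh(s\omega x)ds$$
solves $\tilde u_t=\tilde u_{xx}$ on $\mathbb R\times[0,1]$, with $\tilde u_x(t,0)=0$ and $\tilde u(0,\cdot)=f$. Each of its derivatives is $O(\|F\|)$.

Choose a smooth $\chi$ equal to $1$ on $[0,T_0/2]$ and to $0$ on $[T_0,\infty)$. Then
$$(\mathcal LF)(t)=e^t\chi(t)\tilde u_x(-t,1)$$
defines a bounded operator $\mathcal L:\mathbb H\to\mathcal X$. Variation of constants on $[-T_0/2,0]$, with the Neumann Laplacian $\Delta$, gives
$$EF-\mathcal R\mathcal LF=e^{T_0\Delta/2}\tilde u(-T_0/2,\cdot)-\int_{T_0/2}^{T_0}p(t,\cdot)\chi(t)\tilde u_x(-t,1)dt.$$
The $j$th cosine coefficient of the right side is $O(e^{-\pi^2j^2T_0/2}\|F\|)$. So $E-\mathcal R\mathcal L$ is within $Ke^{-T_0j^2}$ of an operator of rank at most $j$. Replacing $E$ by $\mathcal R\mathcal L$ in both arguments of $\beta$, we find
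$$s_{i+2j}(\mathcal B)\le Ks_i(\Gamma_0)+Ke^{-T_0j^2},\qquad i,j\ge1.$$
Take $j=\lceil n^{2/3}\rceil$ and use (16) with $n+2j$ in place of $n$:
$$\sum_{i\le n}\log\max\big(s_i(\Gamma_0),e^{-T_0n^{4/3}}\big)\ge-I_\rho n^2-o(n^2).$$
The summands are nonincreasing and bounded above, so the one with index $\lceil n/2\rceil$ is at least $-Kn$. As this holds for all large $n$, we get $s_n(\Gamma_0)\ge e^{-Kn}$. For large $n$, each maximum is therefore attained by its first argument. Letting $\rho\to1$,
$$\sum_{i\le n}\log s_i(\Gamma_0)\ge-\tfrac12\gamma n^2-o(n^2).\tag{17}$$

*Step 3: upper bound.* For $z\in\Diamond$ and odd $m$, we have $\mathrm{Re}(z-m)^2\ge(|m|-1)^2$. Hence $|p(t,z)|\le K(1+t^{-1/2})$ by (6).

Let $v_1,\dots,v_n$ be orthonormal eigenfunctions of $\Gamma$ associated with $s_1(\Gamma),\dots,s_n(\Gamma)$. By Step 2,
$$\|v_j\|_\infty\le\|\theta\|_{L^2}/s_j(\Gamma)\le e^{K_1n}$$
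for a constant $K_1$. Split the integral defining $f_j=\mathcal Rv_j$ at $t=e^{-2K_1n}$. Use this bound on the first part, and the Cauchy–Schwarz inequality on the second. It follows that $f_j$ is even and holomorphic on $\Diamond$, and bounded by $K\sqrt n$.

Write $f_j=F_j\circ\varphi$. The function $(1-z)^{-1/4}F_j(z)$ has norm at most $K\sqrt n$ in $\mathbb H$. Apply (1), for the identity operator, to these functions and the reproducing kernels at the points $\varphi(x_i)$. With (3) and (14), this gives
$$|\det[f_j(x_i)]|\le(K\sqrt n)^n\prod_i(1-x_i)^{-1/2}\exp\Big(-\sum_{i<j}\mathcal G\big(\varphi(x_i),\varphi(x_j)\big)\Big).$$
The function $(x(1-x))^{-1/2}$ is integrable on $(0,1)$. So (2) and (15) yield
$$\prod_{i\le n}s_i(\Gamma)=|\det\beta(f_i,f_j)|\le e^{-\gamma n^2/2+o(n^2)}.$$

*Step 4: individual singular values.* Combine the last bound with (17). For either operator, the nondecreasing sequence $\alpha_n=-\log s_n$ has partial sums asymptotic to $\gamma n^2/2$. The term $\alpha_n$ lies between the averages of the sequence over $((1-\epsilon)n,n]$ and over $(n,(1+\epsilon)n]$. These averages are asymptotic to $(1\mp\epsilon/2)\gamma n$. Hence $\alpha_n\sim\gamma n$. ∎

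### C. Finite-dimensional system

**Proposition 5.** *There are $\Lambda_N\in\mathbb R^{N\times N}$ and $b_N,q_N\in\mathbb R^N$ such that $k_N(t)=q_N^\top e^{\Lambda_Nt}b_N$ satisfies*
$$\varepsilon_N\triangleq\max_{[0,T]}|k-k_N|\le e^{-\gamma N+o(N)}.\tag{18}$$

*Proof.* By the Adamyan–Arov–Krein theorem [19], [20, Ch. 4], there is a unique Hankel operator $\Gamma^N$ of rank at most $N$ with $\|\Gamma-\Gamma^N\|=s_{N+1}(\Gamma)$. By Kronecker's theorem [20, Ch. 1], its kernel has the form $\theta_N(t)=q^\top e^{\Lambda t}b$, with $\Lambda$ of size $N$. Uniqueness implies that $\theta_N$ is real, so the realization can be taken real.

It remains to convert the operator bound into a uniform bound. Fix $j\ge1$. Choose a bounded real function $\psi$ supported in $[0,1]$, with integral one and vanishing moments of orders $1,\dots,j-1$. Put $\psi_\epsilon=\epsilon^{-1}\psi(\cdot/\epsilon)$ and
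$$(\mathcal Sf)(t)=\iint f(t+s+s')\psi_\epsilon(s)\psi_\epsilon(s')\,ds\,ds'.$$
All derivatives of $\theta$ are bounded, so Taylor's formula gives $\|\mathcal S\theta-\theta\|_\infty\le K_j\epsilon^j$. Also, for $t\ge0$,
$$|\mathcal S(\theta-\theta_N)(t)|=\big|\langle(\Gamma-\Gamma^N)\psi_\epsilon,\psi_\epsilon(\cdot-t)\rangle\big|\le K_js_{N+1}(\Gamma)/\epsilon.$$
With $\epsilon=s_{N+1}(\Gamma)^{1/(j+1)}$, we obtain
$$\|\theta-\mathcal S\theta_N\|_\infty\le K_js_{N+1}(\Gamma)^{j/(j+1)}.$$
Applying $\mathcal S$ to $\theta_N$ changes only the vector $b$. Set $k_N(t)=e^{(c+1)t}\mathcal S\theta_N(t)$, and let $j\to\infty$ slowly enough with $N$. Proposition 4 gives (18). ∎

The approximation of $\theta$ involves none of the problem data, so it can be computed once for all plants.

For $\kappa=k_N$, we have $y=y_0+q_N^\top\xi$, where $\dot\xi=\Lambda_N\xi+b_NU$ and $\xi(0)=0$. System (7) becomes an SDE for $Z=(X,\xi)\in\mathbb R^{d+N}$:
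$$dZ=(\tilde A_NZ+\tilde B_NU+\hat By_0)dt+(\tilde C_NZ+\hat Dy_0)dW,\tag{19}$$
where
$$\tilde A_N=\begin{pmatrix}A&Bq_N^\top\\0&\Lambda_N\end{pmatrix},\quad\tilde C_N=\begin{pmatrix}C&Dq_N^\top\\0&0\end{pmatrix},\quad\tilde B_N=\begin{pmatrix}0\\b_N\end{pmatrix},\quad\hat B=\begin{pmatrix}B\\0\end{pmatrix},\quad\hat D=\begin{pmatrix}D\\0\end{pmatrix}.$$

### D. Approximation of the optimal feedback control

By finite-dimensional LQ theory [21, Ch. 6], the value function of (19) is $z^\top\Pi_N(t)z+2\lambda_N(t)^\top z$ plus a function of $t$, where
$$\begin{aligned}-\dot\Pi_N&=\Pi_N\tilde A_N+\tilde A_N^\top\Pi_N+\tilde C_N^\top\Pi_N\tilde C_N+\mathrm{diag}(Q,0)-r^{-1}\Pi_N\tilde B_N\tilde B_N^\top\Pi_N,\\-\dot\lambda_N&=(\tilde A_N-r^{-1}\tilde B_N\tilde B_N^\top\Pi_N)^\top\lambda_N+(\Pi_N\hat B+\tilde C_N^\top\Pi_N\hat D)y_0,\end{aligned}\tag{20}$$
with $\Pi_N(T)=\mathrm{diag}(G,0)$ and $\lambda_N(T)=0$. Our controller is
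$$\dot\xi=\Lambda_N\xi+b_NU,\quad\xi(0)=0,\qquad U=-r^{-1}\tilde B_N^\top\Big(\Pi_N(t)\begin{pmatrix}X\\\xi\end{pmatrix}+\lambda_N(t)\Big),\tag{21}$$
where $X$ is measured on the true plant. It has the form (5). The initial temperature enters only through $\lambda_N$, which is computed offline.

Let $\mathcal V^N,a_N,\ell_N,g_N$ be the objects of Section III for $\kappa=k_N$. By Proposition 2, the value function of (19) is also
$$\mathcal V_t^N\big(x,\;y_0+q_N^\top e^{\Lambda_N(\cdot-t)}\xi\big).$$
Differentiate both expressions with respect to $\xi$ in the direction $b_N$. This shows that, for any measured signal $X$, the output of (21) satisfies
$$U(t)=-a_N(t)X_t-\ell_N(t)-\int_0^tg_N(t,s)U(s)ds.\tag{22}$$

## V. Convergence Results

### A. Convergence of the controller and the optimal cost

*Proof of Theorem 1(a).* By Proposition 2, the solutions of (8)–(9) for $k_N$ and $k$ differ by at most $K\varepsilon_N$, uniformly. Hence
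$$\|a_N-a\|_\infty+\|\ell_N-\ell\|_\infty+\|g_N-g\|_\infty+|\overline J_N-\overline J|\le K\varepsilon_N.$$
The coefficients of the closed loop (4), (22) are bounded uniformly in $N$. So B-D-G and Gronwall's lemma give $\|X^N\|_{\mathcal C}+\|U^N\|_{\mathcal C}\le K$. The residual in (12) is
$$e^N(t)=(a-a_N)X_t^N+(\ell-\ell_N)+\int_0^t(g-g_N)(t,s)U^N(s)ds.$$
Thus $\|e^N\|_{\mathcal C}\le K\varepsilon_N$, and (12) gives $J(U^N)-\overline J\le K\varepsilon_N^2$.

The differences $\tilde X=X^N-\overline X$ and $\tilde U=U^N-\overline U$ solve (7) with kernel $k$ and zero initial data, together with
$$\tilde U(t)=-a(t)\tilde X_t-\int_0^tg(t,s)\tilde U(s)ds+e^N(t).$$
The same inequalities give $\|\tilde X\|_{\mathcal C}+\|\tilde U\|_{\mathcal C}\le K\varepsilon_N$. Finally, (6) gives the integrable bound $\|p(t,\cdot)\|_{H^1}\le Kt^{-3/4}$ on $(0,T]$, so $\|u^N-\overline u\|_{\mathcal C}\le K\|\tilde U\|_{\mathcal C}$. We conclude by (18). ∎

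The same model gives a rate for the penalized problem of [1]. There one minimizes $J(U)+\delta\|V\|^2_{L^2_{\mathcal F}}$ over $(U_0,V)\in\mathbb R\times L^2_{\mathcal F}$, where $\dot U=\mu_0U+V$, $U(0)=U_0$, and $\mu_0$ is a constant.

**Corollary 6.** *Fix $\delta>0$. Replacing $k$ by $k_N$ in the penalized problem changes the minimal cost, the optimal $U_0$, and the optimal $V$ (in the norm $\|\cdot\|_{\mathcal C}$) by at most $e^{-\gamma N+o(N)}$.*

*Proof.* For a kernel $\kappa$, the unpenalized cost has the form $\langle\mathcal A_\kappa U,U\rangle+2\langle f_\kappa,U\rangle+J(0)$ on $L^2_{\mathcal F}$, with $\mathcal A_\kappa\succeq r$. Both $\mathcal A_\kappa$ and $f_\kappa$ are locally Lipschitz in $\kappa\in C[0,T]$. The penalized cost is uniformly strongly convex in $(U_0,V)$, so its minimizer and its minimum are locally Lipschitz in $\kappa$. The optimality condition in $V$ reads
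$$\delta V(t)=-\mathbb E\Big[\int_t^Te^{\mu_0(s-t)}(\mathcal A_\kappa U+f_\kappa)(s)ds\,\Big|\,\mathcal F_t\Big].$$
Doob's inequality upgrades the $L^2_{\mathcal F}$ estimate on $V$ to an estimate in $\|\cdot\|_{\mathcal C}$. Now use (18). ∎

### B. Nondegeneracy of the optimal feedback

For the lower bound, we need a time interval on which the noise excites every direction and the optimal feedback reacts to the direction $B$. Given a control, write
$$\sigma_t=CX_t+Dy(t),\qquad\Sigma(t)=\mathbb E[\sigma_t\sigma_t^\top].$$
Let $\overline\sigma$ and $\overline\Sigma$ correspond to $\overline U$.

**Lemma 7.** *Under Assumption A, there is an interval $I=[t_0-T_0,t_0+T_0]\subset(0,T)$, with $T_0>0$, on which $\overline\Sigma(t)\succ0$ and $a(t)B\ne0$.*

*Proof.* We show that $\overline\Sigma(t)\succ0$ for all small $t>0$, and that $aB$ is real analytic on $(0,T)$ and not identically zero. The lemma then follows by continuity.

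*Positivity of $\overline\Sigma$.* On $(0,T]$, we have $d\overline\sigma=b\,dt+C\overline\sigma\,dW$, with $b$ locally square integrable in mean. Suppose that $\zeta^\top\overline\sigma_t=0$ almost surely, for some $t>0$ and $\zeta\in\mathbb R^d$. Itô's isometry and mean-square continuity give, in $L^1$,
$$0=\frac{\mathbb E[\zeta^\top\overline\sigma_t(W_t-W_s)\mid\mathcal F_s]}{t-s}\longrightarrow\zeta^\top C\overline\sigma_t\qquad(s\uparrow t).$$
Indeed, the drift contributes at most $|\zeta|(\mathbb E\int_s^t|b|^2)^{1/2}$. By iteration, $\zeta$ is orthogonal to all the vectors $C^j\mathbb E\overline\sigma_t$. For small $t$ these span $\mathbb R^d$, because $\mathbb E\overline\sigma_t\to\sigma_0$. Thus $\zeta=0$.

*Analyticity.* Put $S=T-t$ and fix $x\in\mathbb R^d$, $\alpha\in\mathbb R$. By Proposition 2, the minimal cost does not depend on the stochastic basis. After Brownian scaling, $\mathcal V_t(x,\alpha k(\cdot-t))$ is therefore the minimum of an LQ problem on $[0,1]$, on a fixed basis. This problem has coefficients $SA,SB,\sqrt SC,\sqrt SD$, weights $SQ,Sr,G$, free response $\alpha k(S\,\cdot)$ and kernel $Sk(S\,\cdot)$.

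By (6), $k$ is holomorphic and bounded on bounded parts of the sector $|\arg z|<\pi/4$. Hence $S\mapsto k(S\,\cdot)$ is analytic with values in $L^\infty(0,1)$. The state equation is an invertible linear equation depending analytically on $S$. So the cost is a quadratic polynomial in $U$ whose coefficients are analytic in $S$, and whose quadratic part is at least $rS\|U\|^2$. Since operator inversion is analytic, the minimum is analytic in $S>0$. By polarization, so is $a(t)B$.

*Behavior near $T$.* Let $\alpha_0=B^\top(G_0B+C^\top G_0D)\ne0$. As $S\to0$, we have $\int_0^Sk=O(e^{-1/4S})$, so (9) gives $a=O(e^{-1/4S})$ on $[t,T]$. By (8),
$$P_1(t,\tau)=e^{A^\top(\tau-t)}\big(P(\tau)B+C^\top P(\tau)D\big)+O(e^{-1/4S}).$$
If $G\ne0$, then $ra(t)B=(\alpha_0+o(1))\int_0^Sk$, which is nonzero for small $S$. If $G=0$, then $P(\tau)=(T-\tau)(Q+o(1))$, and
$$ra(t)B=(\alpha_0+o(1))\int_0^S(S-s)k(s)ds+O(e^{-1/2S}).$$
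Restricting to $[3S/4,7S/8]$ bounds the integral below by $S^2e^{-1/3S}/K$. It dominates the error term, so again $a(t)B\ne0$ for small $S$. ∎

Fix this interval. Put $t_1=t_0+T_0$, $I_-=[t_0-T_0,t_0]$ and $I_+=[t_0,t_1]$. The memory of the optimal feedback across time $t_0$ is the operator
$$(\mathcal Mv)(t)=\int_{I_-}g(t,s)v(s)ds,\qquad t\in I_+.$$

**Lemma 8.** *Under Assumption A, the space $\{v\in H^1(I_-):v(t_0-T_0)=0\}$ has subspaces of dimension $n$ on which*
$$\|\mathcal Mv\|_{L^2(I_+)}\ge e^{-\gamma n-o(n)}\|v\|_{H^1(I_-)}.$$

*Proof.* Normalize $\|v\|_{H^1}=1$, and put $y(\tau)=\int_{I_-}k(\tau-s)v(s)ds$ for $\tau\ge t_0$. Unlabelled norms in this proof are those of $L^2(I_+)$.

Up to translations, time reversal and multiplication by exponentials, the map $v\mapsto y|_{I_+}$ is $\Gamma_0$. Let $j=\lceil n^{2/3}\rceil$. Proposition 4 provides a subspace of dimension $n+j+2$ on which $\|y\|\ge e^{-\gamma n-o(n)}$. On it, impose the $j+2$ conditions
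$$y(t_0)=y(t_1)=0,\qquad\int_{I_-}e^{(\pi^2i^2-c)s}v(s)ds=0\quad(0\le i<j).$$
At least $n$ dimensions remain. The cosine series in (6) now gives
$$\max_{[t_1,T]}|y|\le Ke^{-\pi^2j^2T_0}=o(\|y\|).\tag{23}$$

Let $z=\mathcal Mv$, so that $z(t)=\int_t^Th(t,\tau)y(\tau)d\tau$. By (13),
$$\dot z(t)=-a(t)B\,y(t)+\int_t^T\partial_th(t,\tau)y(\tau)d\tau.$$
Multiply by $-e^{\lambda t}y(t)/(a(t)B)$ and integrate over $I_+$. After integration by parts, the left side is at most $K_\lambda\|z\|\,\|y\|_{H^1(I_+)}$. On the right side, the first term is $\int_{I_+}e^{\lambda t}y^2$. Young's convolution inequality gives
$$\int_{I_+}e^{\lambda t}|y(t)|\int_t^{t_1}|y(\tau)|\,d\tau\,dt\le\frac2\lambda\int_{I_+}e^{\lambda t}y^2.$$
So the part $\tau\le t_1$ of the second term is absorbed once $\lambda$ is fixed large enough. The part $\tau>t_1$ is absorbed for large $n$, by (23). Therefore
$$\|y\|^2\le K\|z\|\,\|y\|_{H^1(I_+)}.$$

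Since $k$ is smooth, $\|y\|_{H^m(I_+)}\le K_m$ for every $m$. Interpolation gives $\|y\|_{H^1(I_+)}\le K_m\|y\|^{1-1/m}$, and hence $\|z\|\ge\|y\|^{1+1/m}/K_m$. As $m$ is arbitrary, the lemma follows. ∎

### C. Optimality of the rate

The idea is to find a perturbation on $I_-$ that leaves no trace in the $N$ states of a given controller, although the optimal feedback still reacts to it on $I_+$. We realize this perturbation by correlating the closed loop with a stochastic integral.

*Proof of Theorem 1(b).* Consider any controller (5), and write $J(U)-\overline J=r\varepsilon^2$. By (12), $\|e\|_{L^2_{\mathcal F}}=\varepsilon$. Since $J$ is quadratic,
$$r\|U-\overline U\|^2_{L^2_{\mathcal F}}\le J(U)-\overline J\le K\|U-\overline U\|^2_{L^2_{\mathcal F}}.\tag{24}$$
In particular, $\|\sigma-\overline\sigma\|_{\mathcal C}\le K\varepsilon$. We may assume that $\varepsilon$ is below a threshold depending only on the data. By Lemma 7, we then have $|\Sigma(t)^{-1}|\le K$ on $I$.

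*Step 1: a deterministic perturbation.* Take $v^\circ$ in the subspace of Lemma 8 with $n=N+2$. All deterministic signals below are set to zero to the left of $I$. On $I_-$, define
$$\chi(t)=-\frac{v^\circ(t)+\int_0^tg(t,s)v^\circ(s)ds}{a(t)B}.$$
Put $x=B\chi$ on $I_-$, and $x=0$ on $(t_0,t_1]$. Let $\zeta$ and $v$ be the response of the linear part of the controller:
$$\dot\zeta=F_1\zeta+F_2x,\qquad\zeta(0)=0,\qquad v=L_1\zeta+L_2x.$$
The equations $\chi(t_0)=0$ and $\zeta(t_0)=0$ are $N+1$ linear conditions on $v^\circ$. We can therefore satisfy them with $\|v^\circ\|_{H^1}=1$. Then $x\in H^1(0,t_1)$, with norm at most $K$, and $x$, $\zeta$, $v$ all vanish on $I_+$.

Set $f=\dot x-Ax-B(k*v)$ on $[0,t_1]$. It is supported in $I$ and satisfies
$$\|f\|_{L^2(I)}\le K\big(1+\|v-v^\circ\|_{L^2(I_-)}\big).\tag{25}$$

*Step 2: realization by the noise.* Define
$$M=\int_I\sigma_t^\top\Sigma(t)^{-1}f(t)\,dW_t.$$
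By Itô's isometry, for $t\le t_1$,
$$\mathbb EM=0,\qquad\mathbb EM^2\le K\|f\|^2_{L^2(I)},\qquad\mathbb E\Big[M\int_0^t\sigma_s\,dW_s\Big]=\int_0^tf(s)ds.$$
Multiply the closed-loop equations by $M$ and take expectations. The deterministic terms disappear. The triple $(\mathbb E[MX],\mathbb E[M\xi],\mathbb E[MU])$ thus solves the same linear Volterra system on $[0,t_1]$ as $(x,\zeta,v)$, with the same forcing $f$ and zero initial data. The two triples coincide. By (12),
$$\hat e(t)\triangleq\mathbb E[Me(t)]=v(t)+a(t)x(t)+\int_0^tg(t,s)v(s)ds,\qquad\|\hat e\|_{L^2(I)}\le K\varepsilon\|f\|_{L^2(I)}.\tag{26}$$

*Step 3: conclusion.* On $I_-$, the definition of $\chi$ gives
$$\hat e(t)=(v-v^\circ)(t)+\int_0^tg(t,s)(v-v^\circ)(s)ds.$$
This is a Volterra equation of the second kind, so $\|v-v^\circ\|_{L^2(I_-)}\le K\|\hat e\|_{L^2(I_-)}$. Together with (25) and (26), and for $\varepsilon$ below a fixed threshold, this yields
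$$\|\hat e\|_{L^2(I)}+\|v-v^\circ\|_{L^2(I_-)}\le K\varepsilon.$$
On $I_+$, equation (26) reduces to $\hat e=\mathcal Mv$. Hence $\|\mathcal Mv^\circ\|_{L^2(I_+)}\le K\varepsilon$.

None of these constants involves the coefficients or the order of the controller. Lemma 8 therefore gives $\varepsilon\ge e^{-\gamma N-o(N)}$, uniformly over all controllers of order $N$. With part (a), this proves $\mathcal E_N=e^{-2\gamma N+o(N)}$. The statement on $\|U-\overline U\|_{L^2_{\mathcal F}}$ follows from (24). ∎

## VI. Examples

For a scalar SDE, Assumption A reads
$$B\ne0,\qquad B+CD\ne0,\qquad(Q,G)\ne(0,0),\qquad CX_0+Du_0(0)\ne0.$$
The example simulated in [1] has $A=B=2$, $C=1$, $D=0.5$, $X_0=1$, $u_0=1$ and $Q=G=10$, so it satisfies these conditions. For every $T>0$ and $r>0$, the least order of a controller (5) with excess cost at most $\epsilon$ is therefore
$$\big(1+o(1)\big)\frac{\log(1/\epsilon)}{2\gamma}\qquad(\epsilon\to0).$$

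Some nondegeneracy is necessary in Theorem 1(b). If $C=D=0$, there is no noise. If $d=1$ and $B+CD=0$, then $P_1(\tau,\tau)=0$, and (8)–(9) force $P_1=0$ and $a=0$. In both cases the optimal control is deterministic, so $\mathcal E_N=0$ for every $N$.

## VII. Conclusion and Perspectives

For the LQ problem of [1], controllers with $N$ states approach the optimal performance of the true plant geometrically, with no penalization of the input derivative. Under Assumption A, the exponent $2\gamma$ for the excess cost is exact within the class (5). It is determined by the conformal modulus of a parallelogram.

The result is asymptotic. We have not quantified the $o(N)$ terms or studied the numerical conditioning of the reduced model. The lower bound does not cover nonlinear controllers, or controllers that also measure the temperature. These questions remain open, as does the extension to variable coefficients and higher-dimensional domains.
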